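\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rel}{\mathbin{\|}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\demph}[1]{\textbf{\textup{#1}}}
\DeclareMathOperator{\wt}{wt}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{remarks}[thm]{Remarks}

\title{Relative entropy from an approximate chain rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\sloppy
\maketitle

\begin{abstract}\noindent
Leinster characterized relative entropy, up to a constant factor, by
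measurability, symmetry, vanishing and the chain rule.  We remove symmetry
and allow errors in the chain rule.  If a real function of absolutely
continuous pairs of finite distributions obeys the chain rule with uniform
error $o(\log\log n)$ on $n$ outcomes, then it is within $o(\log\log n)$ of
an exact solution.  If the error is at most a constant $\eps$, then so is
the distance.  It follows that the multiples of relative entropy are
characterized by measurability, vanishing, additivity on tensor squares,
and the chain rule with error $o(\log\log n)$.  Both the approximation and
the characterization fail for errors $O(\log\log n)$.  When symmetry is
assumed, the threshold in the characterization moves to $\log n$.
\end{abstract}

\section{Introduction}

Let $\p$ and $\rr$ be probability distributions on $n$ outcomes, with $\p$
absolutely continuous with respect to $\rr$.  Their relative entropy, or
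Kullback--Leibler divergence, is the real number
\[
H(\p \rel \rr) = \sum_{i \colon p_i > 0} p_i \log \frac{p_i}{r_i}.
\]
Its main algebraic property is the chain rule: when the outcomes are
grouped into blocks, it splits into the relative entropy of the block
totals plus the average relative entropy within a block.

The chain rule underlies a long series of characterization theorems,
including those of Hobson~\cite{Hobs}, Kannappan and Ng~\cite{KaNg}, and
Gselmann and Maksa~\cite{GsMa}.  Building on an argument of Baez and
Fritz~\cite{BaFr}, Leinster proved that the multiples of $H$ are the only
functions that are measurable in $\rr$, are invariant under permutations of
the outcomes, vanish when $\p = \rr$, and obey the chain rule
(\cite{Lein}, Theorem~2.1).  Each of these theorems assumes some form of
symmetry, and each requires its chain rule to hold exactly.

Here we determine how large an error, as a function of $n$, can be
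tolerated.  Our main result, Theorem~\ref{thm:main}, has a single
hypothesis: that the chain rule for consecutive blocks holds with uniform
error $o(\log\log n)$.  The conclusion is that the function is uniformly
within $o(\log\log n)$ of
\[
\sum_{i \colon p_i > 0} p_i \bigl( \lambda(p_i) + \mu(r_i) \bigr),
\]
for some functions $\lambda$ and $\mu$ that turn products into sums.  When
the error is bounded by a constant, the distance is bounded by the same
constant, whatever the number of outcomes.

From this we obtain a stronger form of Leinster's theorem
(Theorem~\ref{thm:relent}).  Measurability and vanishing are kept, and
symmetry is deleted.  The chain rule is required exactly only for the
tensor square of a pair, and otherwise only up to $o(\log\log n)$.  If
symmetry is kept too, then $o(\log n)$ suffices.

Both rates are sharp (Theorem~\ref{thm:sharp}).  In particular, we
construct a continuous function that vanishes when $\p = \rr$, is additive
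on tensor squares, and obeys the chain rule up to $O(\log\log n)$, but
whose distance from every exact solution is at least of order $\log n$.  So
although symmetry is redundant in the exact theorem, assuming it increases
the tolerable error exponentially.

With symmetry, errors can be removed by passing to tensor powers.  Without
it, the difficulty is that rearranging $n$ outcomes takes many applications
of the chain rule, each with its own error.  The key step,
Lemma~\ref{lemma:local}, shows that after regularization, the error made in
subdividing one outcome is roughly proportional to its probability.  These
errors can then be summed.

Section~\ref{sec:approx} treats the approximate chain rule alone,
Section~\ref{sec:relent} adds the axioms that single out relative entropy,
and Section~\ref{sec:sharp} gives the counterexamples.

\section{The approximate chain rule}
\label{sec:approx}

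Let $\Delta_n$ denote the set of probability distributions on
$\{1, \ldots, n\}$.  As in~\cite{Lein}, put
\[
A_n = \{ (\p, \rr) \in \Delta_n \times \Delta_n :
p_i = 0 \text{ whenever } r_i = 0 \}.
\]
We call an element $X = (\p, \rr)$ of $A_n$ a \demph{pair}, and write
$I(X)$ or $I(\p \rel \rr)$ for the value of a function $I$ on it.  The only
element of $A_1$ is denoted by $\one$.

It helps to regard $X$ as a list of $n$ \demph{letters} $(p_i, r_i)$ with
sum $(1, 1)$.  In general, a letter is a point $x = (a, b)$ of
$[0, \infty)^2$ such that $a = 0$ if $b = 0$, and its \demph{weight} is
$\wt(x) = a$.  Letters are added and multiplied coordinatewise.  A list
$x_1, \ldots, x_n$ of letters with positive total weight determines a pair
$[x_1, \ldots, x_n]$, by dividing each coordinate by its total.  We write
$X\sigma$ for the result of permuting the letters of $X$ by $\sigma$, and
$X^\op$ for the result of reversing their order.

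Given $W = (\w, \widetilde{\w}) \in A_m$ and $X^i \in A_{k_i}$, the
\demph{composite}
\[
W \circ (X^1, \ldots, X^m) \in A_{k_1 + \cdots + k_m}
\]
is formed by multiplying the letters of $X^i$ by $(w_i, \widetilde{w}_i)$
and concatenating the resulting lists.  We say that $X^i$ has been
\demph{substituted} into the $i$th letter of $W$.  Composition is
associative, with unit $\one$.  Two special cases are
\[
W \otimes X = W \circ (X, \ldots, X),
\qquad
W \circ_i Y = W \circ (\one, \ldots, \one, Y, \one, \ldots, \one),
\]
where $Y$ is in the $i$th place.  We set $X^{\otimes 0} = \one$.

Any division of a pair into consecutive blocks expresses it as a composite,
in which the letters of $W$ are the sums of the blocks and the $X^i$ are
the normalized blocks.  (For a block of weight $0$, take
$X^i = (\rr', \rr')$, where $\rr'$ is the normalization of its second
coordinates, or is arbitrary if these are all $0$.)

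For a sequence of functions $(I \colon A_n \to \R)_{n \geq 1}$, we use the
following terms.

\begin{description}
\item[Error]
The error $\eps_I(n) \in [0, \infty]$ is the supremum of
\[
\Bigl| I\bigl(W \circ (X^1, \ldots, X^m)\bigr) - I(W)
- \sum_{i = 1}^m w_i I(X^i) \Bigr|
\]
over all composites with at most $n$ letters.  The \demph{chain rule} is
the condition that $\eps_I(n) = 0$ for all $n$.

\item[Asymmetry]
The asymmetry $a_I(n) \in [0, \infty]$ is the supremum of
$|I(X\sigma) - I(X)|$ over all pairs $X$ with at most $n$ letters and all
permutations $\sigma$.  \demph{Symmetry} is the condition that $a_I(n) = 0$
for all $n$.

\item[Doubling]
This is the condition that $I(X \otimes X) = 2I(X)$ for all pairs $X$.  It
is a special case of the chain rule.
\end{description}

Asymptotic notation refers to $n \to \infty$ unless indicated otherwise.
Since $\eps_I$ and $a_I$ are nondecreasing, an asymptotic bound on either
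makes it finite for every $n$.  We also put
\[
\eta_I(n) = \sum_{k = 1}^\infty 2^{-k} \eps_I\bigl(n^{2^k}\bigr).
\]
This too is nondecreasing, and $\eps_I \leq \eta_I$.

A function $\lambda \colon (0, \infty) \to \R$ is \demph{logarithmic} if
$\lambda(st) = \lambda(s) + \lambda(t)$ for all $s, t$.  For logarithmic
$\lambda$ and $\mu$, define
\[
H_{\lambda, \mu}(\p \rel \rr)
= \sum_{i \colon p_i > 0} p_i \bigl( \lambda(p_i) + \mu(r_i) \bigr).
\]
This is symmetric, and expanding $\lambda$ and $\mu$ of each product shows
that it satisfies the chain rule.

\begin{thm}
\label{thm:main}
Let $(I \colon A_n \to \R)_{n \geq 1}$ be any sequence of functions with
$\eps_I(n) = o(\log\log n)$.  Then there are logarithmic functions
$\lambda$ and $\mu$ such that
\[
|I(X) - H_{\lambda, \mu}(X)| \leq \eta_I(n)
\qquad (n \geq 1,\ X \in A_n),
\]
and $\eta_I(n) = o(\log\log n)$.  In particular, if $\eps_I(n) \leq \eps_0$
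for all $n$, then $|I - H_{\lambda, \mu}| \leq \eps_0$ everywhere.
\end{thm}

The first three lemmas use standard methods to reduce the theorem to a
bound on the asymmetry.  We begin with the limit construction of
Hyers~\cite{Hyer}.

\begin{lemma}
\label{lemma:reg}
Suppose that $\eps_I(n) = O(\log\log n)$.  Then
$\eta_I(n) = O(\log\log n)$, and the same implication holds with $o$ in
place of $O$.  The limit
\[
J(X) = \lim_{k \to \infty} 2^{-k} I\bigl(X^{\otimes 2^k}\bigr)
\]
exists uniformly on each $A_n$, and $|I - J| \leq \eta_I(n)$ there.
Moreover, $J$ satisfies doubling and $\eps_J \leq 4\eta_I$.
\end{lemma}

\begin{proof}
If $n \geq 3$ and $\eps_I(m) \leq C \log\log m$ for all $m \geq n$, then
\[
\eta_I(n)
\leq C \sum_{k = 1}^\infty 2^{-k} (\log\log n + k \log 2)
= C(\log\log n + 2\log 2).
\]
This gives both estimates of $\eta_I$.  For $X \in A_n$ and $k \geq 1$, the
definition of error gives
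\[
\bigl| 2^{-k} I\bigl(X^{\otimes 2^k}\bigr)
- 2^{-(k - 1)} I\bigl(X^{\otimes 2^{k - 1}}\bigr) \bigr|
\leq 2^{-k} \eps_I\bigl(n^{2^k}\bigr).
\]
Summing over $k$ proves uniform convergence and the bound on $I - J$.
Doubling is immediate from the definition of $J$, and
$\eps_J \leq \eps_I + 3\eta_I \leq 4\eta_I$.
\end{proof}

We call $J$ the \demph{regularization} of $I$.  The next lemma is an
instance of the tensor power trick.

\begin{lemma}
\label{lemma:tensor}
Let $(J \colon A_n \to \R)_{n \geq 1}$ satisfy doubling, with
$\eps_J(n) = o(\log n)$ and $a_J(n) = o(\log n)$.  Then $J$ satisfies
symmetry and the chain rule.
\end{lemma}

\begin{proof}
Let $N \to \infty$ through powers of $2$, so that
$J(X^{\otimes N}) = NJ(X)$.  For fixed $n$, both $\eps_J(n^N)$ and
$a_J(n^N)$ are $o(N)$.

Since $(X\sigma)^{\otimes N}$ is a permutation of $X^{\otimes N}$, we have
$NJ(X\sigma) = NJ(X) + o(N)$.  So $J$ is symmetric.  Next,
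$(X \otimes Y)^{\otimes N}$ is a permutation of
$X^{\otimes N} \otimes Y^{\otimes N}$, so
$NJ(X \otimes Y) = NJ(X) + NJ(Y) + o(N)$.  Thus
$J(X \otimes Y) = J(X) + J(Y)$.

Now let $Z = W \circ (X^1, \ldots, X^m)$.  Up to a permutation,
$Z^{\otimes N}$ is obtained from $W^{\otimes N}$ by substituting
$X^{i_1} \otimes \cdots \otimes X^{i_N}$ into the letter indexed by
$(i_1, \ldots, i_N)$.  Hence
\begin{align*}
NJ(Z)
&= NJ(W) + \sum_{i_1, \ldots, i_N} w_{i_1} \cdots w_{i_N}
\bigl( J(X^{i_1}) + \cdots + J(X^{i_N}) \bigr) + o(N) \\
&= NJ(W) + N \sum_i w_i J(X^i) + o(N),
\end{align*}
and dividing by $N$ gives the chain rule.
\end{proof}

\begin{lemma}
\label{lemma:exact}
If $(J \colon A_n \to \R)_{n \geq 1}$ satisfies symmetry and the chain
rule, then $J = H_{\lambda, \mu}$ for some logarithmic $\lambda$ and $\mu$.
\end{lemma}

\begin{proof}
We use the following known result (\cite{ESS}, Theorem~4.2.3, in the form
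given as equation~(2.6) of~\cite{GsMa}; see also~\cite{AcNg}).  Let $J$ be
a real function of pairs of strictly positive distributions on two or more
outcomes.  Suppose that $J(W \circ_1 Y) = J(W) + w_1 J(Y)$ whenever $Y$ has
two letters, and that on pairs with three letters, $J$ is unchanged by
exchanging the last two.  Then
$J(\p \rel \rr) = H_{\lambda, \mu}(\p \rel \rr) + b(1 - p_1)$ for some
logarithmic $\lambda, \mu$ and some $b \in \R$.

In our case, symmetry forces $b = 0$.  So $D = J - H_{\lambda, \mu}$ is
symmetric, satisfies the chain rule, and is zero on strictly positive
pairs.  (The chain rule gives $D(\one) = 0$.)  For $s \in [0, 1)$ and
$t \in (0, 1)$, consider the pair
\[
\Bigl( (t, 0, 1 - t),\
\bigl(\tfrac{1}{2}, \tfrac{s}{2}, \tfrac{1 - s}{2}\bigr) \Bigr).
\]
Evaluating $D$ on it by grouping either the first two or the last two
letters, we find that
\[
t\, D\bigl( (1, 0) \rel (\tfrac{1}{1 + s}, \tfrac{s}{1 + s}) \bigr)
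= (1 - t)\, D\bigl( (0, 1) \rel (s, 1 - s) \bigr).
\]
Letting $t \to 0$ gives $D((0, 1) \rel (s, 1 - s)) = 0$, so by symmetry $D$
is zero on all of $A_2$.  For $n \geq 3$, every element of $A_n$ has the
form $W \circ_1 Y$ with $W \in A_{n - 1}$ and $Y \in A_2$.  Hence $D = 0$
by induction.
\end{proof}

Until the end of the proof of Theorem~\ref{thm:main}, fix a sequence $I$
with $\eps_I(n) = o(\log\log n)$.  Let $J$ be its regularization, and write
$\eps = \eps_I$ and $\eta = \eta_I$.  Our task is to show that
$a_I(n) = o(\log n)$.

We start with a much weaker bound.  It rests on the classical fact that the
antisymmetric part of a $2$-cocycle is biadditive (see~\cite{Hoss}, for
instance).

\begin{lemma}
\label{lemma:swap}
Let $n \geq 3$.
\begin{enumerate}
\item
\label{part:swap}
If $X$ has at most $n$ letters, and $X'$ is obtained by cutting $X$ into
two blocks and exchanging them, then $|I(X) - I(X')| \leq 38\eps(n)$.

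\item
\label{part:crude}
$a_I(n) \leq 19 n^2 \eps(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For letters $x$ and $y$, put $F(x, y) = \wt(x + y) I([x, y])$, interpreted
as $0$ when $\wt(x + y) = 0$.  Define
\begin{align*}
B(x, y) &= F(x, y) - F(y, x), \\
C(x, y, z) &= F(x, y) + F(x + y, z) - F(y, z) - F(x, y + z).
\end{align*}
Write $s = \wt(x + y + z)$.  The composite $\one \circ (\one)$ shows that
$|I(\one)| \leq \eps(1)$.  So if $s > 0$, then each of
$F(x, y) + F(x + y, z)$ and $F(y, z) + F(x, y + z)$ is within $2s\eps(3)$
of $sI([x, y, z])$.  Therefore $|C(x, y, z)| \leq 4s\eps(3)$, and this also
holds when $s = 0$.  Expanding both sides verifies the identity
\[
B(x + y, z) - B(x, z) - B(y, z) = C(x, y, z) - C(x, z, y) + C(z, x, y),
\]
whose left-hand side thus has absolute value at most $12s\eps(3)$.

Now let $x, y$ be the letters of a pair $Y \in A_2$.  By this estimate and
the antisymmetry of $B$,
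\[
|B(2x, 2y) - 2B(2x, y)| \leq 24\eps(3),
\qquad
|B(2x, y) - 2B(x, y)| \leq 24\eps(3).
\]
Hence $|B(2x, 2y) - 4B(x, y)| \leq 72\eps(3)$.  But $B(2x, 2y) = 2B(x, y)$
by definition of $F$, so
\begin{equation}
\label{eq:two}
|I(Y) - I(Y^\op)| = |B(x, y)| \leq 36\eps(3).
\end{equation}

In~(\ref{part:swap}), we have $X = Y \circ (X^1, X^2)$ and
$X' = Y^\op \circ (X^2, X^1)$ for some $Y \in A_2$.  By~\eqref{eq:two},
$|I(X) - I(X')| \leq 2\eps(n) + 36\eps(3) \leq 38\eps(n)$.  Similarly,
transposing two adjacent letters changes a pair $W \circ_i Y$ into
$W \circ_i Y^\op$, and so changes $I$ by at most $38\eps(n)$.  Every
permutation of at most $n$ letters is a product of at most $n^2/2$ adjacent
transpositions, giving~(\ref{part:crude}).
\end{proof}

We come to the key step.  Put $\theta(n) = \eta(n^{2n})$.  Since
$\log\log(n^{2n}) \sim \log n$, Lemma~\ref{lemma:reg} gives
\begin{equation}
\label{eq:theta}
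\theta(n) = o(\log n).
\end{equation}
This is the point at which the rate $\log\log n$ is needed.

\begin{lemma}
\label{lemma:local}
If $X = W \circ_i Y$ has at most $n$ letters, then
\[
|J(X) - J(W) - w_i I(Y)| \leq 5 \Bigl( w_i + \frac{1}{n} \Bigr) \theta(n).
\]
\end{lemma}

\begin{proof}
Write $t = w_i$, and let $N$ be the power of $2$ with $n \leq N < 2n$.  We
compare repeated sampling from $X$ with repeated sampling from $W$.  The
two processes agree until the $i$th letter of $W$ is first drawn.

To make this precise, define pairs $T_k$ by $T_0 = \one$ and
\[
T_k = W \circ (T_{k - 1}, \ldots, T_{k - 1}, \one,
T_{k - 1}, \ldots, T_{k - 1}),
\]
with $\one$ in the $i$th place.  Label their letters recursively.  The
letter of $T_0$ has label $\infty$.  In $T_k$, the letter in the $i$th
block has label $1$, and each letter coming from a copy of $T_{k - 1}$ has
its previous label plus $1$.  For $1 \leq j \leq k$, the letters of $T_k$
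labelled $j$ then have total weight $t(1 - t)^{j - 1}$.

By associativity,
\begin{align*}
W^{\otimes k}
&= W \circ \bigl(W^{\otimes(k - 1)}, \ldots, W^{\otimes(k - 1)}\bigr), \\
X^{\otimes k}
&= W \circ \bigl(X^{\otimes(k - 1)}, \ldots,
Y \otimes X^{\otimes(k - 1)}, \ldots, X^{\otimes(k - 1)}\bigr),
\end{align*}
with $Y$ appearing in the $i$th place only.  It follows by induction that
$W^{\otimes k}$ is obtained from $T_k$ by substituting $W^{\otimes(k - j)}$
into each letter with finite label $j$, and $\one$ into the others.
Likewise, $X^{\otimes k}$ is obtained from $T_k$ by substituting
$Y \otimes X^{\otimes(k - j)}$ and $\one$, respectively.

For $0 \leq k \leq N$, put
\[
d_k = I(X^{\otimes k}) - I(W^{\otimes k}),
\qquad
s_k = \sum_{j = 1}^k t(1 - t)^{j - 1} \bigl( I(Y) + d_{k - j} \bigr),
\]
and $e_k = d_k - s_k$.  Apply the definition of error to the two composites
just described, and then to each $Y \otimes X^{\otimes(k - j)}$.  All have
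at most $n^N$ letters.  On subtraction, the terms in $I(T_k)$ and $I(\one)$
cancel, leaving
\[
|e_k| \leq 3\eps(n^N) \leq 3\theta(n).
\]
On the other hand, $s_0 = 0$ and
\[
s_k = t\bigl(I(Y) + d_{k - 1}\bigr) + (1 - t)s_{k - 1}
= s_{k - 1} + t\bigl(I(Y) + e_{k - 1}\bigr).
\]
Hence
\[
|d_N - NtI(Y)|
= \Bigl| e_N + t \sum_{k = 0}^{N - 1} e_k \Bigr|
\leq 3(1 + Nt)\theta(n).
\]
Finally, $|d_N - N(J(X) - J(W))| \leq 2\eta(n^N) \leq 2\theta(n)$ by
Lemma~\ref{lemma:reg}.  Adding the last two estimates and dividing by $N$
gives the bound $(3t + 5/N)\theta(n)$, which suffices.
\end{proof}

The final lemma combines this estimate with two older devices.  One is the
splitting of $r_i$ into $\alpha p_i$ and a remainder, due to Baez and Fritz
(\cite{BaFr}, Lemma~4.2; see also \cite{Lein}, Lemma~2.5), which we use in
a discretized form.  The other is Shannon's subdivision of a rational
distribution into a uniform one~\cite{Shan}.

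\begin{lemma}
\label{lemma:asym}
$a_I(n) = o(\log n)$.
\end{lemma}

\begin{proof}
Let $n \geq 3$.  First suppose that a pair $S$ has at most $n$ letters, and
that $S'$ is obtained from it by exchanging two adjacent blocks of combined
weight $t > 0$.  Then $S = W \circ_i Y$ and $S' = W \circ_i Y'$, where
$w_i = t$ and $Y, Y'$ are related as in
Lemma~\ref{lemma:swap}(\ref{part:swap}).  So by Lemma~\ref{lemma:local},
\begin{equation}
\label{eq:exchange}
|J(S) - J(S')|
\leq 10(t + 1/n)\theta(n) + 38t\eps(n)
\leq 48(t + 1/n)\theta(n).
\end{equation}

Now let $X = (\p, \rr) \in A_n$.  Choose $\alpha > 0$ such that
$\alpha p_i < r_i$ whenever $p_i > 0$, and put
\[
u = (n^{-3}, \alpha n^{-3}),
\qquad
k_i = \lfloor n^3 p_i \rfloor,
\qquad
z_i = (p_i, r_i) - k_i u.
\]
By the choice of $\alpha$, each $z_i$ is a letter.  The total weight $v$ of
$z_1, \ldots, z_n$ is at most $n^{-2}$, and $k = \sum k_i$ satisfies
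$1 \leq k \leq n^3$.  Consider the pairs
\[
U = [k_1 u, z_1, \ldots, k_n u, z_n],
\qquad
U' = [k_1 u, \ldots, k_n u, z_1, \ldots, z_n],
\]
where in both lists the letter $k_i u$ is omitted if $k_i = 0$.

To turn $U$ into $U'$, go through the indices $i \geq 2$ with $k_i > 0$ in
increasing order, exchanging the block $z_1, \ldots, z_{i - 1}$ with the
letter $k_i u$ on its right.  The combined weight at step $i$ is at most
$p_i + n^{-2}$.  So by~\eqref{eq:exchange}, with $2n$ in place of $n$,
\[
|J(U) - J(U')|
\leq 48\theta(2n) \sum_{i = 1}^n
\Bigl( p_i + \frac{1}{n^2} + \frac{1}{2n} \Bigr)
\leq 96\theta(2n).
\]
Write $\approx$ for equality up to an amount that is $o(\log n)$ uniformly
in $X$ and $\alpha$.  By~\eqref{eq:theta} and Lemma~\ref{lemma:reg}, we
have shown that $I(U) \approx I(U')$.

We now expand both sides.  First, $U = X \circ (Y^1, \ldots, Y^n)$, where
$Y^i = [k_i u, z_i]$ if $k_i > 0$ and $Y^i = \one$ otherwise.  Second,
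$U' = V \circ (Q, Z)$, where $V = [ku, z_1 + \cdots + z_n]$, the letters of
$Q$ are the $(k_i/k, k_i/k)$ with $k_i > 0$, and $Z = [z_1, \ldots, z_n]$
provided that $v > 0$.  Third, let $E_j$ be the pair consisting of $j$
letters $(1/j, 1/j)$.  Substituting the pairs $E_{k_i}$ into the
corresponding letters of $Q$ gives $E_k$.  These three composites have at
most $n^3$ letters, and $\eps(n^3) = o(\log n)$.  Therefore
\begin{multline*}
I(X) \approx
I(V)
+ (1 - v) \biggl( I(E_k)
- \sum_{i \colon k_i > 0} \frac{k_i}{k} I(E_{k_i}) \biggr) \\
- \sum_{i = 1}^n p_i I(Y^i) + vI(Z).
\end{multline*}

Replace $X$ by $X\sigma$, keeping the same $\alpha$.  On the right-hand
side, only the last term can change.  If $v = 0$ then that term is zero,
and otherwise it becomes $vI(Z\sigma)$.  By
Lemma~\ref{lemma:swap}(\ref{part:crude}), the change is at most
$n^{-2} \cdot 19n^2\eps(n) = 19\eps(n)$.  Hence $I(X\sigma) \approx I(X)$.
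\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lemma:reg} and~\ref{lemma:asym}, the regularization $J$
satisfies doubling, and both $\eps_J \leq 4\eta$ and
$a_J \leq a_I + 2\eta$ are $o(\log n)$.  By Lemmas~\ref{lemma:tensor}
and~\ref{lemma:exact}, $J = H_{\lambda, \mu}$ for some logarithmic
$\lambda$ and $\mu$.  The estimates of $I - J$ and $\eta$ are in
Lemma~\ref{lemma:reg}.  For the last assertion, $\eps \leq \eps_0$ implies
$\eta \leq \eps_0$.
\end{proof}

\begin{remarks}
\label{rmks:main}
\begin{enumerate}
\item
The function $H_{\lambda, \mu}$ in Theorem~\ref{thm:main} is unique.
Indeed, any function that satisfies doubling and is uniformly within
$o(\log n)$ of $I$ on $A_n$ must be the regularization of $I$.

\item
\label{rmk:tv}
The bound $\eps_0$ cannot be lowered.  Let
$d(\p \rel \rr) = \frac{1}{2}\sum |p_i - r_i|$ be the total variation
distance.  For a composite $Z = W \circ (X^1, \ldots, X^m)$, both
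$d(Z) - d(W)$ and $\sum w_i d(X^i)$ lie in $[0, 1]$.  So $\eps_0 d$ has
error at most $\eps_0$.  Its regularization is $0$, and its supremum is
$\eps_0$.

\item
Stability theorems for recursive information measures are known when the
coefficients $w_i$ are replaced by $w_i^q$ with $q \neq 1$, or by certain
other multiplicative, non-additive functions; see
Gselmann~\cite{GselRR, GselST}.  They do not cover the coefficients in the
chain rule for $H$.  They also assume an approximate symmetry on three
outcomes, and their bounds accumulate with $n$.  On the other hand, they
start from the weaker rule in which only the first outcome is split in two.
\end{enumerate}
\end{remarks}

\section{Relative entropy}
\label{sec:relent}

To pick out the multiples of $H$ from among the functions
$H_{\lambda, \mu}$, we use two of the axioms of~\cite{Lein}.

\begin{description}
\item[Measurability]
The function $\alpha \mapsto I\bigl((1, 0) \rel (\alpha, 1 - \alpha)\bigr)$
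on $(0, 1]$ is Lebesgue measurable.  (This is the only case of
measurability in the second argument that Leinster uses; see \cite{Lein},
Remark~2.7.)

\item[Vanishing]
$I(\p \rel \p) = 0$ for every distribution $\p$.
\end{description}

\begin{thm}
\label{thm:relent}
For a sequence of functions $(I \colon A_n \to \R)_{n \geq 1}$, the
following are equivalent:
\begin{enumerate}
\item
\label{part:chain}
$I$ satisfies measurability, vanishing and the chain rule;

\item
\label{part:loglog}
$I$ satisfies measurability, vanishing and doubling, and
$\eps_I(n) = o(\log\log n)$;

\item
\label{part:log}
$I$ satisfies measurability, vanishing, doubling and symmetry, and
$\eps_I(n) = o(\log n)$;

\item
\label{part:form}
$I = cH$ for some $c \in \R$.
\end{enumerate}
\end{thm}

We first prove an approximate version, in which doubling is not assumed.

\begin{propn}
\label{propn:approx}
Suppose that $I$ satisfies measurability and vanishing, and that
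$\eps_I(n) = o(\log\log n)$.  Then there is some $c \in \R$ such that
$|I - cH| \leq \eta_I(n)$ on $A_n$ for all $n$.  In particular, if
$\eps_I(n) \leq \eps_0$ for all $n$, then $|I - cH| \leq \eps_0$.
\end{propn}

\begin{proof}
Take $\lambda$ and $\mu$ as in Theorem~\ref{thm:main}.  Since
\[
H_{\lambda, \mu}\bigl((1, 0) \rel (\alpha, 1 - \alpha)\bigr) = \mu(\alpha),
\]
the restriction of $\mu$ to $(0, 1]$ is within $\eta_I(2)$ of a measurable
function.  So $\mu$ is bounded on some set of positive measure.  By
Ostrowski's theorem (see~\cite{Kucz}), a logarithmic function with this
property is a multiple of $\log$; say $\mu = -c\log$.

As $H_{\lambda, \mu}$ is the regularization of $I$, it inherits vanishing.
Hence
\begin{align*}
H_{\lambda, \mu}(\p \rel \rr)
&= H_{\lambda, \mu}(\p \rel \rr) - H_{\lambda, \mu}(\p \rel \p) \\
&= \sum_{i \colon p_i > 0} p_i \bigl( \mu(r_i) - \mu(p_i) \bigr)
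= cH(\p \rel \rr).
\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relent}]
Since $cH = H_{c\log, -c\log}$, condition~(\ref{part:form})
implies~(\ref{part:log}).  By Lemma~\ref{lemma:tensor}, (\ref{part:log})
implies~(\ref{part:chain}), which in turn trivially
implies~(\ref{part:loglog}).  Finally, assume~(\ref{part:loglog}) and take
$c$ as in Proposition~\ref{propn:approx}.  For $X \in A_n$ and $N$ a power
of $2$, doubling gives
\[
|I(X) - cH(X)|
= \frac{|I(X^{\otimes N}) - cH(X^{\otimes N})|}{N}
\leq \frac{\eta_I(n^N)}{N}.
\]
The right-hand side tends to $0$ as $N \to \infty$,
proving~(\ref{part:form}).
\end{proof}

\begin{remarks}
\begin{enumerate}
\item
None of the three axioms in~(\ref{part:chain}) can be removed.  If
$\lambda$ is a nonmeasurable logarithmic function, then
$H_{\lambda, -\lambda}$ fails only measurability.  As noted
in~\cite{Lein}, $H_{0, -\log}$ fails only vanishing.  Total variation
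distance fails only the chain rule, and by
Remark~\ref{rmks:main}(\ref{rmk:tv}), it also shows that doubling is needed
in~(\ref{part:loglog}) and~(\ref{part:log}).

\item
Without symmetry, the chain rule in~(\ref{part:chain}) cannot be replaced
by the recursivity equation $I(W \circ_1 Y) = I(W) + w_1 I(Y)$
($Y \in A_2$).  Every function on $A_2$ extends to a solution of that
equation, and the extension satisfies vanishing if the original function
does.
\end{enumerate}
\end{remarks}

\begin{remark}
The closest earlier result is Leinster's (\cite{Lein}, Theorem~2.1; also
\cite{LeinED}, Theorem~3.5.1), which says that~(\ref{part:form}) is
equivalent to~(\ref{part:chain}) together with symmetry.  His hypotheses
directly imply each of (\ref{part:chain})--(\ref{part:log}).  For strictly
positive distributions, Gselmann and Maksa (\cite{GsMa}, Theorem~2.4) need
symmetry only under one transposition of three outcomes.  They assume exact
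recursivity, vanishing on two outcomes, and a weak boundedness condition in
each argument.

For Shannon entropy with an exact chain rule, it is known that symmetry can
be omitted under continuity (\cite{LeinED}, Section~2.5) or measurability
(Bennequin and Vigneaux~\cite{BeVi}).  In our setting too, the exact case
is the easy one, since symmetry then follows from Lemma~\ref{lemma:swap}
alone.  Lemmas~\ref{lemma:local} and~\ref{lemma:asym} are needed in our
proof as soon as there is any error, even a constant one.

Tensor powers are also central to a different family of characterizations,
based on monotonicity under data processing; see Longo~\cite{Long} and the
references there.  We assume neither monotonicity nor nonnegativity.
\end{remark}

\section{Larger errors}
\label{sec:sharp}

It remains to show that the rates in Theorems~\ref{thm:main}
and~\ref{thm:relent} cannot be improved.

\begin{thm}
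\label{thm:sharp}
There are sequences of continuous functions $J, K \colon A_n \to \R$, both
satisfying vanishing and doubling, and neither a multiple of $H$, such
that:
\begin{enumerate}
\item
$\eps_J(n) = O(\log\log n)$, and every sequence $I$ satisfying the chain
rule has
\[
\sup_{A_n} |J - I| \geq \bigl( \tfrac{1}{16} - o(1) \bigr) \log n;
\]

\item
$K$ is symmetric and $\eps_K(n) = O(\log n)$.
\end{enumerate}
\end{thm}

Only $J$ requires work.  Given $X = (\p, \rr) \in A_n$, let
$f_X \colon [0, 1] \to [0, 1]$ be the piecewise linear function whose graph
joins the points
\[
(r_1 + \cdots + r_j,\ p_1 + \cdots + p_j)
\qquad (0 \leq j \leq n).
\]
Because $p_j = 0$ whenever $r_j = 0$, this is a well-defined continuous
nondecreasing surjection.  The function $g_X(x) = \min f_X^{-1}\{x\}$ is
strictly increasing.  For $0 \leq x < y \leq 1$, let
$M_X(x, y) \in [x, y]$ be the mean value of $f_X$ on $[g_X(x), g_X(y)]$.
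Define
\begin{equation}
\label{eq:G}
G(X) = \iint_{0 < x < y < 1}
\frac{M_X(x, y) - (x + y)/2}{(y - x)^2} \, dx \, dy.
\end{equation}

To picture this, lay out rods of lengths $p_1, \ldots, p_n$ and masses
$r_1, \ldots, r_n$ end to end.  Then $M_X(x, y)$ is the centre of mass of
the portion between $x$ and $y$, and $G$ adds up its displacement from the
midpoint over all positions and scales.  Throughout, we write $h = y - x$
and use $(x, h)$ as coordinates.

\begin{lemma}
\label{lemma:G-cts}
The integral~\eqref{eq:G} converges absolutely.  The function $G$ is
continuous on each $A_n$ and satisfies vanishing.
\end{lemma}

\begin{proof}
The integrand is at most $1/h$ in absolute value.  It is zero unless
$[x, y]$ contains one of the partial sums $p_1 + \cdots + p_j$, and for
fixed $h$, this happens on a set of $x$ of measure at most $nh$.  So for
any $h_0 > 0$, the integral of its absolute value over the region $h < h_0$
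is at most $nh_0$.  This proves convergence.

If neither $x$ nor $y$ is a partial sum of $\p$, then $g_X(x)$, $g_X(y)$
and the integral of $f_X$ between them (a sum of areas of trapezia) vary
continuously under perturbation of $X$.  By bounded convergence, the part
of~\eqref{eq:G} with $h \geq h_0$ is continuous on $A_n$.  It converges
uniformly to $G$ as $h_0 \to 0$, so $G$ is continuous.  Finally, if
$\p = \rr$ then $f_X$ is the identity and the integrand is zero.
\end{proof}

\begin{lemma}
\label{lemma:G-error}
$\eps_G(n) \leq 3\log\log n + 7$ for all $n \geq 8$.
\end{lemma}

\begin{proof}
Let $Z = W \circ (X^1, \ldots, X^m)$ have at most $n$ letters.  Put
\[
P_i = w_1 + \cdots + w_i,
\qquad
R_i = \widetilde{w}_1 + \cdots + \widetilde{w}_i,
\qquad
C_i = (P_{i - 1}, P_i).
\]
Both $f_Z$ and $f_W$ send $R_i$ to $P_i$.  When $w_i > 0$, the graph of
$f_Z$ over $[R_{i - 1}, R_i]$ is a translate of the graph of $f_{X^i}$,
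scaled by $\widetilde{w}_i$ horizontally and $w_i$ vertically.  So the
region $x, y \in C_i$ contributes $w_i G(X^i)$ to $G(Z)$, and it
contributes nothing to $G(W)$.  Hence
\[
\Bigl| G(Z) - G(W) - \sum_i w_i G(X^i) \Bigr|
\leq \iint_\Omega \frac{|M_Z(x, y) - M_W(x, y)|}{h^2} \, dx \, dh,
\]
where $\Omega$ is the region in which $x \in C_i$ and $y \in C_j$ for some
$i < j$.  The integrand is at most $1/h$.  Put $\delta = 1/\log n < 1/2$.
We cover $\Omega$ by four parts.

The first is where $h < 1/n$.  For fixed $h$, the relevant $x$ have measure
at most $nh$, so this part contributes at most $1$.

The second is where $x < \delta h$ or $y > 1 - \delta h$.  It contributes
at most $2\delta \leq 1$.

The third is where $x$ or $y$ lies in some $C_k$ with $w_k \geq \delta h$.
For fixed $h$ and $k$, the set of $x$ such that exactly one of $x$ and
$x + h$ lies in $C_k$ has measure at most $2\min(h, w_k)$.  So this part
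contributes at most
\[
2 \sum_{k \colon w_k > 0} \int_0^{w_k/\delta} \frac{\min(h, w_k)}{h} \, dh
= 2 + 2\log\log n.
\]

The fourth part is the rest of $\Omega$.  There, $x \in C_i$ and
$y \in C_j$ with $w_i, w_j < \delta h$.  Thus
$0 \leq x - \delta h < P_{i - 1}$ and $P_i < x + \delta h \leq 1$, giving
\[
g_W(x - \delta h) \leq R_{i - 1} \leq g_Z(x) \leq R_i
\leq g_W(x + \delta h),
\]
and similarly for $y$ and $j$.  The mean of a nondecreasing function over
an interval is nondecreasing in both endpoints.  So the mean of $f_W$ on
$[g_Z(x), g_Z(y)]$ lies between $M_W(x - \delta h, y - \delta h)$ and
$M_W(x + \delta h, y + \delta h)$, as does $M_W(x, y)$.  Also,
$|f_Z - f_W| \leq w_k$ on $[R_{k - 1}, R_k]$.  Fixing $h$ and writing
$\beta(x) = M_W(x, x + h)$, we conclude that
\begin{equation}
\label{eq:sandwich}
|M_Z(x, y) - M_W(x, y)|
\leq \beta(x + \delta h) - \beta(x - \delta h)
+ \max_{i \leq k \leq j} w_k.
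\end{equation}

The function $\beta \colon [0, 1 - h] \to [0, 1]$ is nondecreasing.  So the
difference of $\beta$-values in~\eqref{eq:sandwich} is nonnegative, and its
integral over $\delta h \leq x \leq 1 - h - \delta h$ telescopes to at most
$2\delta h$.  The maximum in~\eqref{eq:sandwich} is at most $\delta h$ plus
the sum of those $w_k \geq \delta h$ for which $C_k \subseteq (x, y)$.  This
inclusion requires $w_k \leq h$, and holds on a set of $x$ of measure at
most $h$.  Therefore the fourth part contributes at most
\[
\int_{1/n}^1
\biggl( 3\delta + \sum_{k \colon \delta h \leq w_k \leq h} w_k \biggr)
\frac{dh}{h}
\leq 3\delta \log n + \log\frac{1}{\delta}
= 3 + \log\log n.
\]
The four contributions sum to the stated bound.
\end{proof}

\begin{lemma}
\label{lemma:G-asym}
For each $n \geq 8$, there is some $X \in A_n$ such that
\[
G(X) - G(X^\op) \geq \tfrac{1}{8} \log(n/8) - 1.
\]
\end{lemma}

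\begin{proof}
For $L > 1$, let $X_L = (\p, \rr)$, where $\p$ is uniform and $r_j$ is
proportional to $L^j$.  Then $f_{X_L}$ is concave, so the integrand
in~\eqref{eq:G} is nonnegative.  For the reversed pair the function is
convex, so $G(X_L^\op) \leq 0$.

Fix $x < y$ with $(j - 1)/n < y < j/n$, and write
$R = r_1 + \cdots + r_{j - 1}$.  We have
$g_{X_L}(y) = R + (ny - j + 1)r_j$, and $R/r_j \to 0$ as $L \to \infty$.
So the proportion of $[g_{X_L}(x), g_{X_L}(y)]$ lying to the right of $R$
tends to $1$.  On that portion $f_{X_L} \geq y - 1/n$, so
\[
\liminf_{L \to \infty} M_{X_L}(x, y) \geq y - 1/n.
\]
By Fatou's lemma,
\[
\liminf_{L \to \infty} G(X_L)
\geq \int_{4/n}^{1/2} (1 - h) \frac{h/2 - 1/n}{h^2} \, dh
\geq \int_{4/n}^{1/2} \frac{dh}{8h}
= \frac{1}{8} \log \frac{n}{8}.
\]
Take $X = X_L$ with $L$ sufficiently large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemmas~\ref{lemma:reg} and~\ref{lemma:G-error}, $G$ has a regularization
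$J$.  It satisfies doubling, has error $O(\log\log n)$, and is uniformly
within $O(\log\log n)$ of $G$ on $A_n$.  By Lemma~\ref{lemma:G-cts} and
uniform convergence, $J$ is continuous and satisfies vanishing.  By
Lemma~\ref{lemma:G-asym},
\[
\sup_{X \in A_n} \bigl( J(X) - J(X^\op) \bigr)
\geq \tfrac{1}{8} \log n - O(\log\log n).
\]
Any $I$ satisfying the chain rule is symmetric, by
Lemma~\ref{lemma:swap}(\ref{part:crude}), so the left-hand side is at most
$2\sup_{A_n} |J - I|$.  This proves the lower bound, and in particular $J$
is not a multiple of $H$.

For $K$, put $K(\p \rel \rr) = H(\p) - H(\rr)$, where
$H(\p) = -\sum_{i \colon p_i > 0} p_i \log p_i$ is Shannon entropy.  Then
$K$ is continuous and satisfies symmetry, vanishing and doubling.  Since
$|K| \leq \log n$ on $A_n$, we have $\eps_K(n) \leq 3\log n$.  On $A_2$,
the function $K$ is bounded and not identically zero, whereas relative
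entropy is unbounded.  So $K$ is not a multiple of relative entropy.
\end{proof}

\end{document}
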